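# Sum-Product Forms and the Limits of Computation for Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that sum-product forms delimit what can be computed about the long-run behaviour of imprecise Markov chains under complete independence. For any computable function of the finite sequence of marked states that a chain visits, the lower and upper expectation can both be approximated by an algorithm if and only if the function has a sum-product form with non-negative multipliers. We also determine when only one of them can. Furthermore, it is undecidable whether the limit upper probability of an event about just two time points is one or nearly zero, even for ergodic interval models on a fixed state space.

## 1 INTRODUCTION

An imprecise Markov chain describes a system whose transition probabilities are only known to lie in given sets. It is a set of stochastic processes, and an inference consists in bounding an expectation over that set. Two versions concern us. Under *complete independence*, the set contains the Markov chains whose possibly time-varying transition matrices satisfy the constraints [Škulj, 2009]. Under *epistemic irrelevance*, it also contains processes whose transition probabilities depend on the entire past [De Cooman and Hermans, 2008].

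The larger set is the easier one to compute with, because it admits backward induction. De Bock et al. [2021] showed that this induction remains exact under complete independence for inferences that have a sum-product decomposition with non-negative multipliers. These include hitting probabilities, for which the two versions also agree in the long run [Krak et al., 2019]. As open problems, De Bock et al. propose to remove the sign condition, which is unnecessary under epistemic irrelevance [T'Joens et al., 2019], and to study large time horizons. Both are part of a broader question: what can be computed under complete independence at all?

The known negative results do not answer it. Inference in credal networks under strong independence is NP-hard, already on trees [Mauá et al., 2014], but those problems are finite and decidable. Long-run values of probabilistic automata cannot even be approximated [Condon and Lipton, 1989, Madani et al., 2003], but there a single input letter selects all the rows of the transition matrix at once. In a standard imprecise Markov chain the rows are specified separately, so every state makes its own choice. This is the very assumption that makes the existing algorithms work.

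Our contribution is an answer for all computable functions of the finite sequence of marked states that a chain visits. If the function has a sum-product form, its upper expectation under complete independence can be computed exactly. If it does not, comparing this upper expectation with a rational number is undecidable, and approximating it is possible only if the function is non-increasing. Thus, although the upper probability of visiting a set once is easy to compute, no algorithm approximates that of visiting it twice, however much time it is given. We also show that for events about two distant time points, no algorithm has a smaller worst-case error than the constant answer $1/2$. Our main tool is a model for which it is undecidable whether some compatible Markov chain remembers its initial state almost perfectly, or all of them reveal almost nothing about it.

## 2 IMPRECISE MARKOV CHAINS

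We first fix the models and inferences that we study, and then identify what goes wrong when an inference has no sum-product form.

### 2.1 MODELS AND PROCESSES

A *model* consists of a finite state space $\mathscr X$, a rational initial probability mass function $p_\square$ and, for every $x\in\mathscr X$, a non-empty polytope $\mathscr T_x$ of mass functions on $\mathscr X$, given by its rational vertices. Let $\mathscr T$ be the set of matrices $T$ with $T(x,\cdot)\in\mathscr T_x$ for all $x$, and $\mathscr V$ the finite subset whose rows are all vertices. A transition from $x$ to $y$ is *possible* if $T(x,y)>0$ for some $T\in\mathscr T$. Paths and cycles always consist of possible transitions.

Every sequence $\mathbf T=(T_n)_{n\geq1}$ in $\mathscr T$ defines a Markov chain $(X_n)_{n\geq1}$ that starts from $p_\square$ and uses $T_n$ at time $n$. These chains form $\mathscr P^{\mathrm M}$, the imprecise Markov chain under complete independence. Its counterpart under epistemic irrelevance, $\mathscr P^{\mathrm{EI}}$, contains all processes that start from $p_\square$ and satisfy
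$$P(X_{n+1}=\cdot\mid X_{1:n}=x_{1:n})\in\mathscr T_{x_n}.$$
We regard processes as probability measures on infinite paths, and write $\overline E^{\mathrm M}$, $\overline P^{\mathrm M}$, $\overline E^{\mathrm{EI}}$ and $\overline P^{\mathrm{EI}}$ for suprema of expectations and probabilities over these sets. Lower expectations follow from $\underline E(f)=-\overline E(-f)$.

Our negative results need only very simple models. A state $x$ is *precise* if $\mathscr T_x$ is a singleton. It is *free* if $\mathscr T_x$ consists of all mass functions on some set of states, called the *options* of $x$. A model is *elementary* if every state is precise or free. Elementary models are a special case of interval models.

**Example 1.** *During its first period, a machine fails once with probability $1/2$, and otherwise not at all. Either way, it then arrives in the same free state, which has two options. The first leads to two further failures or none, with probability $1/2$ each. The second leads to exactly one further failure. Under both options, the probability of at least two failures in total is $1/2$, so this is the upper probability for $\mathscr P^{\mathrm M}$. A process in $\mathscr P^{\mathrm{EI}}$ can take the second option after a failure and the first otherwise, which gives $3/4$.* ◇

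### 2.2 LONG-RUN INFERENCES

Let $\mathscr A$ be a finite set of *marks*, $\mathscr A^*$ the set of finite words over it, and $\square$ the empty word. In a *marked* model, some states carry a mark. Let $W_n$ be the word formed by the marks of $X_1,\dots,X_n$, skipping unmarked states. The model is *transiently marked* if no marked state lies on a cycle. In that case, $W_n$ is eventually equal to a word $W$ of length at most $|\mathscr X|$.

We study the inferences $F(W)$, where $F\colon\mathscr A^*\to\mathbb Q$ is fixed and the transiently marked model is the input. Transience makes $F(W)$ well-defined for every $F$, and only strengthens the negative results. We call $F$ *non-increasing* if $F(uv)\leq F(u)$ for all words $u$ and $v$.

A quantity is *approximable* if some algorithm, given a model and a rational $\delta>0$, returns it with an error of at most $\delta$. It is *inapproximable within $\delta$* if no algorithm achieves this for that fixed $\delta$. Running times are unrestricted.

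**Definition 1.** *A function $F\colon\mathscr A^*\to\mathbb Q$ has a* sum-product form *if there are $c\in\mathbb Q$ and $g,h\colon\mathscr A\to\mathbb Q$, with $h\geq0$, such that for all words $a_1\cdots a_n$,*
$$F(a_1\cdots a_n)=c+\sum_{k=1}^n g(a_k)\prod_{\ell=1}^{k-1}h(a_\ell).\tag{1}$$

We extend $g$ and $h$ to states through their marks, with $g=0$ and $h=1$ on unmarked states. Up to the constant $c$, $F(W_n)$ is then of the form treated by De Bock et al. [2021, Thm. 1].

### 2.3 CONFLICTS

A *lottery* is a finitely supported rational mass function on $\mathscr A^*$. For words $u,v$ and a finitely supported function $\xi$ on $\mathscr A^*$, let
$$\phi_u(v):=F(uv)-F(u)\quad\text{and}\quad\phi_u(\xi):=\sum_v\xi(v)\phi_u(v).$$
If $F$ has a sum-product form, every $\phi_u$ is a non-negative multiple of $\phi_\square$, so no two pasts rank two lotteries in opposite ways.

**Definition 2.** *A* conflict *for $F$ consists of words $u_1,u_2$ and lotteries $\mu_1,\mu_2$ such that $\phi_{u_1}(\mu_1)>\phi_{u_1}(\mu_2)$ and $\phi_{u_2}(\mu_2)>\phi_{u_2}(\mu_1)$.*

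For any conflict, there are unique positive rationals $p_1,p_2$ with sum one such that the numbers $b_{ij}:=p_i\phi_{u_i}(\mu_j)$ satisfy
$$\kappa:=b_{11}-b_{12}=b_{22}-b_{21}>0,\quad\text{and hence}\quad s:=b_{11}+b_{21}=b_{12}+b_{22}.\tag{2}$$
We call $\kappa$ the *strength* of the conflict and $s$ its *baseline*.

**Example 2.** *In Example 1, mark every failure with $a$, and let $F(w)$ be $1$ if $|w|\geq2$ and $0$ otherwise. The two pasts are $u_1=\square$ and $u_2=a$. The two options are the lottery $\mu_1$ that is uniform on $\{\square,aa\}$ and the point mass $\mu_2$ on $a$. They form a conflict with $\kappa=1/4$ and $s=1/2$.* ◇

**Lemma 1.** *If $F$ has no sum-product form, then it has a conflict. If moreover $F$ is not non-increasing, then it has a conflict with $s\geq0$.*

*Proof.* Since $F$ is not constant, there are $u_1$ and $v_0$ with $\phi_{u_1}(v_0)\neq0$. If $F$ is not non-increasing, we choose them so that $\phi_{u_1}(v_0)>0$.

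Suppose that every $\phi_u$ is a non-negative multiple of $\phi_{u_1}$. Since $\phi_\square\neq0$, every mark $a$ then satisfies $\phi_a=h(a)\phi_\square$ for some rational $h(a)\geq0$. With $g(a):=\phi_\square(a)$, this gives $\phi_\square(av)=g(a)+h(a)\phi_\square(v)$. Equation (1) follows by induction, a contradiction. So some $\phi_{u_2}$ is not a non-negative multiple of $\phi_{u_1}$.

There is then a finitely supported rational $\xi$ with $\phi_{u_1}(\xi)>0>\phi_{u_2}(\xi)$. Indeed, if the two functions are linearly independent, they are so on some pair of words, and we solve a linear system. Otherwise, $\phi_{u_2}$ is a negative multiple of $\phi_{u_1}$, and we support $\xi$ on $v_0$. Because $\phi_u(\square)=0$, we can adjust $\xi(\square)$ so that $\xi$ sums to zero. Take any lottery $\mu_2$ that is positive on the support of $\xi$. For small rational $t>0$, $\mu_1:=\mu_2+t\xi$ is a lottery too, and we have a conflict.

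If $\phi_{u_1}(v_0)>0$, we give $\mu_2$ so much mass on $v_0$ that $\phi_{u_1}(\mu_1)>\phi_{u_1}(\mu_2)>0$. Should the baseline be negative, then $\phi_{u_2}(\mu_1)<0$. Replacing $\mu_2$ by the point mass on $\square$ then yields a conflict with baseline zero. ∎

The first claim is a variant of a result of Shakerinava and Ravanbakhsh [2022, Thm. 4.2], who derive the form (1), with positive multipliers, from preferences that do not depend on the past. Our task is to show that a single conflict already prevents computation.

## 3 CHANNELS

To profit from a conflict, a process has to remember which past occurred. We now build models for which it is undecidable how well a Markov chain can do that.

A *channel* is an elementary model, without initial mass function, that has *inputs* $\mathrm{in}_1,\dots,\mathrm{in}_d$ and absorbing *outputs* $\mathrm{out}_1,\dots,\mathrm{out}_d$. Given a sequence $\mathbf T$, let $P_i$ be the law of the chain that starts in $\mathrm{in}_i$, and $K(i,j)$ its probability of reaching $\mathrm{out}_j$. The same $\mathbf T$ is used for all inputs.

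### 3.1 TESTERS

An *instance* is a pair $B_0,B_1$ of rational stochastic $20\times20$ matrices. For a binary word $v=v_1\cdots v_k$, let $\beta(v):=(B_{v_1}\cdots B_{v_k})(2,1)$. The instance is *positive* if $\beta(v)>1/20$ for some $v$, and *negative* otherwise. It is undecidable whether an instance is positive. This is the result of Hirvensalo [2007], in the form given by Rote [2024, Thm. 6].

A *tester* has a finite set $Q$ of states, including a start state $q_0$ and an idle state $\iota$. On reading a bit $a$ in state $q$, it moves according to a rational mass function $M_a(q,\cdot)$ on $Q\cup\{\top,\bot\}$, where $M_a(\iota,\iota)=1$. It halts on reaching one of the *verdicts* $\top$ and $\bot$. For a non-empty binary word $w$, let $\alpha(w)$ and $\rho(w)$ be the probabilities that, starting from $q_0$, it reaches $\top$ and $\bot$ respectively on the last bit of $w$. The next lemma adapts a construction of Chistikov et al. [2022, § 4].

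**Lemma 2.** *From an instance, one can compute a tester with 65 states such that the following hold.*

1. *If the instance is negative, then $\alpha(w)\leq\rho(w)$ for all $w$.*
2. *If it is positive, then for every $C>0$ there is a word $w$ with $\alpha(w)>C\rho(w)$. On this word, no verdict is reached before the last bit, and after that bit the tester has either reached a verdict or is idle.*

*Proof.* The tester reads its bits in pairs, interpreting $00,01,10,11$ as the symbols $0,1,\mathsf{next},\mathsf{stop}$. Its main states are $1,\dots,20$ and $*$, and it begins in $2$ or $*$ with probability $1/2$ each.

On the symbol $0$ or $1$, a numbered state moves according to $B_0$ or $B_1$, and $*$ stays. On $\mathsf{next}$, state $1$ moves to $2$ and the other numbered states become idle, while $*$ stays with probability $1/20$ and becomes idle otherwise. On $\mathsf{stop}$, numbered states move to $\top$ and $*$ moves to $\bot$. Storing the first bit of each pair triples the 21 main states. To these we add $\iota$ and $q_0$, where $q_0$ flips the initial coin while storing the first bit.

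If $w$ encodes $v^1\,\mathsf{next}\cdots v^k\,\mathsf{next}\,v\,\mathsf{stop}$, with $k\geq0$ and binary words $v^1,\dots,v^k,v$, then
$$\alpha(w)=\tfrac12\prod_{i=1}^k\beta(v^i)\quad\text{and}\quad\rho(w)=\tfrac12\,20^{-k}.$$
For all other words, both are zero. This proves the first claim. For the second, take $k$ large and let all $v^i$ equal one word with $\beta(v^i)>1/20$. ∎

### 3.2 A CHANNEL THAT TRANSMITS ALL OR NOTHING

We would like to run a tester inside a channel. The obstacle is that separately specified rows allow the next bit to depend on the tester's state, which makes Lemma 2 useless. We overcome this with the Markov property itself: once two trajectories are in the same state at the same time, they have the same future law. We arrange that trajectories which use the same bits can stay apart, whereas trajectories which use different bits risk meeting.

Fix an instance and its tester, an integer $d\geq2$ and a rational $\varepsilon\in(0,1)$. Let
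$$J:=\{1,\dots,d\},\qquad Z:=J\times Q,\qquad m:=|Z|,\qquad\eta:=\frac{\varepsilon}{68m^2}.$$
The first coordinate of an element of $Z$ is its *message*. We call $Z^2$ the *large grid* and $J^2$ the *small grid*. For $z\in Z$ and a bit $a$, define the *line*
$$L_a(z):=\{(z_0,z_1)\in Z^2\colon z_a=z\},$$
and define $L_a(j)\subseteq J^2$ for $j\in J$ likewise. Within a grid, distinct lines with the same bit are disjoint, and lines with opposite bits share exactly one cell.

Apart from its outputs, the channel consists of four disjoint layers, which are visited cyclically. A *round* consists of the four steps from one visit to layer 0 to the next.

- **Layer 0** is $Z\cup J^2$, and its states are free. The options of $z\in Z$ are $(z,0)$ and $(z,1)$. The options of a cell of $J^2$ are all $((j,q),a)$ with $j\in J$, $q\in\{q_0,\iota\}$ and $a\in\{0,1\}$. The input $\mathrm{in}_i$ is the cell $(i,i)$.
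- **Layer 1** is a copy of $Z\times\{0,1\}$, and its states are precise. From $(z,a)$, a fair coin sends the chain either to a uniformly drawn cell of $L_a(z)$ or to the *bypass* state $(z,a)$.
- **Layer 2** consists of $Z^2$ and the bypass states. The bypass state $(z,a)$ leads to $(z,a)$ in layer 3. A cell $(z_0,z_1)$ is free, with options $(z_0,0)$ and $(z_1,1)$.
- **Layer 3** is a copy of $Z\times\{0,1\}$, and its states are precise. From $((j,q),a)$, with probability $1/2$, the chain is *interrupted* and moves to a uniformly drawn cell of $L_a(j)$. Otherwise it draws $q'$ from $M_a(q,\cdot)$ and continues as follows.
  - If $q'\in Q$, it moves to $(j,q')$.
  - If $q'=\bot$, it is *rejected* and moves to a uniformly drawn cell of $J^2$.
  - If $q'=\top$, it is *accepted*. It then *exits* to $\mathrm{out}_j$ with probability $\eta$, and otherwise moves to a uniformly drawn cell of $L_a(j)$.

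The large grid checks the bit that is chosen in layer 0. It also opens a loophole, because leaving a cell with the opposite bit replaces the tester's state. The small grid checks for this, and opens no similar loophole because it holds no tester state.

In the proofs, the coin flips and draws in this description count as part of the history of the chain.

**Proposition 1.** *If the instance is positive, then for every $\delta>0$ there is a sequence $\mathbf T$ such that $K(i,i)\geq1-\delta$ for all $i\in J$.*

*Proof.* Take a word $w$ as in the second part of Lemma 2, and let $\ell$ be its length. Let $a_1a_2\cdots$ be its periodic repetition, and $a_0:=0$. Group the rounds into blocks of $\ell$. In round $r$, we make the following choices.

- In $z\in Z$, choose $(z,a_r)$.
- In a large cell $(z_0,z_1)$, choose $(z_{a_r},a_r)$.
- In a small cell $(j_0,j_1)$, choose $((j_{a_{r-1}},q),a_r)$, where $q=q_0$ if round $r$ starts a block and $q=\iota$ otherwise.

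These choices depend only on the time and the state, so they define a sequence $\mathbf T$.

Start in $\mathrm{in}_i$. Until the first rejection or exit, the message remains $i$, and every block starts in the small grid or in $(i,\iota)$. A block that starts in the small grid produces an exit with probability $2^{-\ell}\eta\alpha(w)>0$ and a rejection with probability $2^{-\ell}\rho(w)$. A block that starts in $(i,\iota)$ produces neither, and ends in the small grid with probability $1/2$. Hence an exit or a rejection occurs almost surely, and
$$K(i,i)\geq\frac{\eta\alpha(w)}{\eta\alpha(w)+\rho(w)}.$$
By Lemma 2, the right-hand side can be made arbitrarily close to one. ∎

**Proposition 2.** *If the instance is negative, then for every sequence $\mathbf T$, every $n\geq1$ and all $i,i',j\in J$,*
$$|P_i(X_n=\mathrm{out}_j)-P_{i'}(X_n=\mathrm{out}_j)|\leq\varepsilon.\tag{3}$$
*In particular, $|K(i,j)-K(i',j)|\leq\varepsilon$. Inequality (3) remains true if the outputs are given arbitrary rows instead of being absorbing.*

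*Proof.* Let $i\neq i'$. Run independent chains $X$ and $X'$ from $\mathrm{in}_i$ and $\mathrm{in}_{i'}$, both using $\mathbf T$, and let $\tau\leq\infty$ be the first time $n$ with $X_n=X'_n$. We will show that
$$P(X\text{ or }X'\text{ is in an output at some time }n\leq\tau)\leq\varepsilon.\tag{4}$$
Inequality (3) then follows from the classical coupling argument. The process that follows $X'$ until $\tau$ and $X$ afterwards has law $P_{i'}$. Outside the event in (4), it is in $\mathrm{out}_j$ exactly when $X$ is.

To prove (4), we modify both chains. Instead of exiting, a chain now rings a *bell* and continues as it would after an acceptance without exit. Nothing changes before the first bell, so it suffices to bound the probability of a bell at a time $n\leq\tau$. The modified chains cycle through the layers forever, in step with each other.

Let $1=\sigma_0<\sigma_1<\cdots$ be the times at which $X$ is in the small grid. They are almost surely finite, because every round ends in an interruption with probability $1/2$. The *excursion* from $\sigma_k$ to $\sigma_{k+1}$ ends with its first interruption, acceptance or rejection.

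Fix $k$, and condition on a joint history up to $\sigma_k$ in which the chains have not met. Write $\hat P$ for the conditional probability, under which the two futures are independent. Let $\mathrm{Acc}$ and $\mathrm{Rej}$ be the events that the excursion ends in acceptance and in rejection, and let $\mathrm{Meet}:=\{\tau\leq\sigma_{k+1}\}$. We claim that
$$\hat P(\mathrm{Acc})\leq34m^2\,\hat P(\mathrm{Meet}).\tag{5}$$

Number the rounds after $\sigma_k$ by $r=1,2,\dots$. Let $w_r$ be a bit that $X'$ carries in layer 1 of round $r$ with $\hat P$-probability at least $1/2$. Under $\hat P$, this is a deterministic sequence. We say that $X$ *deviates* when it carries the bit $1-w_r$ in layer 1 or 3 of round $r$. Let $\mathrm{Dev}$ be the event that it does so during the excursion. We prove (5) in three steps.

First, deviations lead to meetings. Partition $\mathrm{Dev}$ according to the time of the first deviation and the state of $X$ at that time. Each part is determined by the history of $X$ up to that time, and is independent of $X'$. There are two cases.

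- Suppose the state is $(z,1-w_r)$ in layer 1. One step later, $X$ is in each cell of $L_{1-w_r}(z)$ with probability $1/(2m)$. The chain $X'$ is on that line with probability at least $1/(4m)$, since it suffices that it carries $w_r$, enters the grid and draws the crossing cell. So they coincide with probability at least $1/(8m^2)$.
- Suppose the state is $((j,q),1-w_r)$ in layer 3. One step later, $X$ is in each cell of $L_{1-w_r}(j)$ with probability at least $1/(2d)$. The chain $X'$ is on that line with probability at least $1/(8d)$, since it suffices that it carries $w_r$ in layer 1, takes the bypass, is interrupted and draws the crossing cell. So they coincide with probability at least $1/(16d^2)$.

In both cases, this happens no later than $\sigma_{k+1}$. Since $d\leq m$, summing over the parts gives
$$\hat P(\mathrm{Dev})\leq16m^2\,\hat P(\mathrm{Meet}).\tag{6}$$

Second, rejections lead to meetings. Given that the excursion ends in a rejection in round $r$, the chain $X$ is uniformly distributed on $J^2$ at the end of that round. Independently, $X'$ is then in $J^2$ with probability at least $1/2$. Summing over $r$ gives
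$$\hat P(\mathrm{Rej})\leq2d^2\,\hat P(\mathrm{Meet}).\tag{7}$$

Third, we compare the excursion with one that never deviates. This *obedient* excursion begins with the same pair $(j,q)$ as $X$, where $q\in\{q_0,\iota\}$, but uses the bit $w_r$ at every free choice of round $r$. It shares the random draws of $X$ until $X$ deviates, and uses fresh ones afterwards. Outside $\mathrm{Dev}$, the two excursions are identical.

The obedient excursion passes through layer 2 without changing its element of $Z$. It therefore runs the tester on $w_1w_2\cdots$, with an independent interruption probability of $1/2$ per round. Its probabilities of acceptance and rejection are
$$\hat P(q=q_0)\sum_{r\geq1}2^{-r}\alpha(w_{1:r})\quad\text{and}\quad\hat P(q=q_0)\sum_{r\geq1}2^{-r}\rho(w_{1:r}).$$
By Lemma 2, the first is at most the second. Each differs from its counterpart for $X$ by at most $\hat P(\mathrm{Dev})$, so
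$$\hat P(\mathrm{Acc})\leq\hat P(\mathrm{Rej})+2\hat P(\mathrm{Dev}).$$
Together with (6) and (7), this proves (5).

Finally, $X$ can ring only at the end of an excursion, and it rings with probability $\eta$ if that excursion ends in acceptance. Hence, by (5),
$$\begin{aligned}P(X\text{ rings at some time }n\leq\tau)&\leq\sum_{k\geq0}P(\sigma_k<\tau\text{ and }X\text{ rings at }\sigma_{k+1})\\&\leq34m^2\eta\sum_{k\geq0}P(\sigma_k<\tau\leq\sigma_{k+1})\leq\frac\varepsilon2,\end{aligned}$$
because the events in the last sum are disjoint. By symmetry, the same bound holds for $X'$, and (4) follows. ∎

### 3.3 A CHANNEL THAT ALWAYS TERMINATES

In the previous channel, a chain may never reach an output. For questions about exact values, we use a simpler channel in which it always does.

**Proposition 3.** *From an instance, one can compute a channel with $d=2$, on a fixed state space, such that under every $\mathbf T$ an output is reached almost surely, and such that*
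$$\sup_{\mathbf T}\big(K(1,1)-K(2,1)\big)>\tfrac13$$
*if and only if the instance is positive.*

*Proof.* Extend the tester to $\bar Q:=Q\cup\{\top,\bot\}$ by letting both verdicts move to $\iota$. Let $\chi$ be $1$ on $\top$, $-1$ on $\bot$ and $0$ on $Q$.

The channel has two free states $\mathrm{guess}_0$ and $\mathrm{guess}_1$, whose options are the two outputs. Every $q\in\bar Q$ is a free state with options $(q,0)$ and $(q,1)$, and $\mathrm{in}_1:=q_0$. From the precise state $(q,a)$, the chain moves to $\mathrm{guess}_a$ with probability $1/2$. Otherwise it draws $q'$ from $M_a(q,\cdot)$ and flips a fair coin. On heads, it moves to $q'$. On tails, it moves to an output, which is $\mathrm{out}_1$ with probability $(1+\chi(q'))/2$.

From $\mathrm{in}_2$, the chain moves to an auxiliary precise state. From there it moves to $\mathrm{guess}_0$, $\mathrm{guess}_1$ or $\mathrm{in}_2$ with probability $1/4$ each, and to each output with probability $1/8$. A round now takes two steps, and from either input, round $r$ is reached with probability $4^{1-r}$.

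Fix $\mathbf T$. Let $q_0,a_1,q_1,a_2,\dots$ be the process in which $a_r$ is chosen in $q_{r-1}$ according to $T_{2r-1}$, and $q_r$ is drawn from $M_{a_r}(q_{r-1},\cdot)$. Let $y_{r,a}:=T_{2r+1}(\mathrm{guess}_a,\mathrm{out}_1)$. Then
$$K(1,1)-K(2,1)=\sum_{r\geq1}4^{1-r}\Big[\tfrac12\sum_{a}\big(P(a_r=a)-\tfrac12\big)y_{r,a}+\tfrac18E(\chi(q_r))\Big].$$
Let $w_r$ be a most likely value of $a_r$, and $e_r:=P(a_r\neq w_r)$. The maximum of this expression over the $y_{r,a}\in[0,1]$ is
$$\tfrac13+\sum_{r\geq1}4^{1-r}\Big[\tfrac18E(\chi(q_r))-\tfrac12e_r\Big].\tag{8}$$

For a positive instance, let the bits spell a word from the second part of Lemma 2, with $C=1$, followed by zeros. Then every $e_r$ is zero and (8) exceeds $1/3$.

For a negative instance, couple the process with a tester that reads $w_1w_2\cdots$. The two agree until some $a_t$ differs from $w_t$, so
$$E(\chi(q_r))\leq\alpha(w_{1:r})-\rho(w_{1:r})+2\sum_{t\leq r}e_t\leq2\sum_{t\leq r}e_t.$$
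Since $\frac14\sum_{r\geq t}4^{1-r}=\frac13\,4^{1-t}$, we find that (8) is at most $\frac13+(\frac13-\frac12)\sum_t4^{1-t}e_t\leq\frac13$. ∎

For Markov decision processes, Gerlach et al. [2026] study such comparisons of reachability probabilities from different initial states. They show that these are decidable both for history-dependent policies and for stationary deterministic ones. By Propositions 1–3, this fails for the time-dependent Markov policies that lie in between.

## 4 THE LIMITS OF COMPUTATION

We can now prove our two main results. The first concerns the simplest extension of an inference about one time point, namely an inference about two.

Call a model *regular* if, for some $n$, any two states are joined by a path of length exactly $n$. Regular models are ergodic: for every function $f$ on $\mathscr X$, the upper expectation of $f(X_n)$ converges to a limit that does not depend on the initial state [De Cooman et al., 2009].

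**Theorem 1.** *For every rational $\varepsilon\in(0,1)$, there are a finite set $\mathscr X$ and a set $G\subseteq\mathscr X^2$ such that no algorithm distinguishes, among the regular elementary models on $\mathscr X$, those with*
$$\lim_{n\to\infty}\overline P^{\mathrm M}\big((X_1,X_n)\in G\big)=1$$
*from those for which this limit is at most $\varepsilon$. This remains true among the models for which the corresponding limit under epistemic irrelevance is $1$.*

*Proof.* Given an instance, build the channel of Section 3.2 with a fixed $d\geq2/\varepsilon$ and with $\varepsilon/2$ in place of $\varepsilon$. Make its outputs free, with every state as an option. Let $p_\square$ be uniform on the inputs and $G:=\{(\mathrm{in}_i,\mathrm{out}_i)\colon i\in J\}$. Neither $\mathscr X$ nor $G$ depends on the instance.

Every state has a path to an output. Indeed, let $q^*$ be a numbered tester state with stored bit $1$. From layer 0, choose the bit $0$, enter a large cell $(z_0,z_1)$ with $z_1=(1,q^*)$, and leave it with the bit $1$. Acceptance and exit are then possible. Since an output can lead to itself and to every other state, the model is regular.

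Under epistemic irrelevance, a process can choose options uniformly until it reaches an output, which happens almost surely. It can then move to the output that matches $X_1$ and stay there. So the limit for $\mathscr P^{\mathrm{EI}}$ is $1$.

Under complete independence, the upper probability is non-decreasing in $n$ because a chain may stay in an output, so the limit exists. For a positive instance, it is $1$ by Proposition 1. For a negative instance, Proposition 2 gives, for all $\mathbf T$ and $n$,
$$\frac1d\sum_{i\in J}P_i(X_n=\mathrm{out}_i)\leq\frac1d\sum_{i\in J}P_1(X_n=\mathrm{out}_i)+\frac\varepsilon2\leq\frac1d+\frac\varepsilon2\leq\varepsilon.$$
Distinguishing the two cases would therefore decide whether an instance is positive. ∎

Such limits are thus inapproximable within any $\delta<1/2$. The theorem also limits conservative methods. Any algorithm that always returns a guaranteed rational upper bound must return a vacuous one for some models whose true value is at most $\varepsilon$.

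Our second main result classifies the inferences of Section 2.2.

**Theorem 2.** *Let $F\colon\mathscr A^*\to\mathbb Q$ be computable, and consider $\overline E^{\mathrm M}(F(W))$ as a function of a transiently marked model.*

*(i) If $F$ has a sum-product form, then this upper expectation equals $\overline E^{\mathrm{EI}}(F(W))$, is rational and can be computed exactly.*

*(ii) If $F$ has no sum-product form, then it is undecidable whether it exceeds a given rational number.*

*(iii) If $F$ is non-increasing, then it is approximable.*

*(iv) If $F$ has no sum-product form and is not non-increasing, then it is inapproximable within some $\delta>0$. One can take any $\delta<\kappa/2$, where $\kappa$ is the strength of a conflict with non-negative baseline.*

*Statements (ii) and (iv) already hold for elementary models whose state space and marks depend only on $F$.*

*Proof.* We start with (ii) and (iv). Take a conflict, as provided by Lemma 1, and a channel with $d=2$ whose states are unmarked. We combine them into one model.

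With probability $p_i$, the chain starts on a deterministic path whose marks spell $u_i$ and which leads to $\mathrm{in}_i$. We pad these two paths with unmarked states so that they have the same length. From $\mathrm{out}_j$, the chain draws a word $v$ from $\mu_j$ and follows a deterministic path that spells $v$, ending in an unmarked absorbing state. This model is elementary and transiently marked. Both inputs are reached at the same time, so its Markov chains induce exactly the matrices $K$ of the channel.

With $c_0:=p_1F(u_1)+p_2F(u_2)$, Equation (2) gives
$$\begin{aligned}E(F(W))&=c_0+\sum_{i,j}b_{ij}K(i,j)\\&=c_0+s\sum_jK(2,j)+\sum_jb_{1j}\big(K(1,j)-K(2,j)\big).\end{aligned}\tag{9}$$

For (ii), use the channel of Proposition 3. The rows of $K$ then sum to one, so (9) equals $c_0+s+\kappa(K(1,1)-K(2,1))$. The upper expectation therefore exceeds $c_0+s+\kappa/3$ if and only if the instance is positive.

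For (iv), take a conflict with $s\geq0$ and use the channel of Section 3.2. For a positive instance, Proposition 1 lets $K$ approach the identity matrix, so the upper expectation is at least $c_0+s+\kappa$. For a negative instance, Proposition 2 and (9) bound it by $c_0+s+\varepsilon(|b_{11}|+|b_{12}|)$. If $\delta<\kappa/2$, we can fix $\varepsilon$ so small that the first number exceeds the second by more than $2\delta$. An approximation within $\delta$ would then decide whether the instance is positive.

Next, we prove (i), which is the infinite-horizon counterpart of the theorem of De Bock et al. [2021]. Let $N(x)$ be the largest number of marked states on a path that starts in $x$, and let $H:=\max\{1,\max h\}$. For a possible transition from $x$ to $y$, we have $N(y)\leq N(x)$, strictly so if $x$ is marked. Hence $\theta(x,y):=h(x)H^{N(y)-N(x)}$ lies in $[0,1]$, and
$$F(W)=c+H^{N(X_1)}\sum_{k\geq1}H^{-N(X_k)}g(X_k)\prod_{\ell<k}\theta(X_\ell,X_{\ell+1}).$$
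Read $\theta$ as a survival probability. The expectation of the sum is then the expected total reward of a finite Markov decision process whose actions are the vertices of the sets $\mathscr T_x$. Its randomised history-dependent policies produce all processes in $\mathscr P^{\mathrm{EI}}$.

For every discount factor $\gamma<1$, some stationary deterministic policy is optimal from all initial states [Puterman, 1994, Thm. 6.2.10]. There are finitely many such policies, so one of them is optimal along a sequence $\gamma\to1$. At most $|\mathscr X|$ rewards on a path are non-zero, so by dominated convergence this policy is also optimal without discounting. Both upper expectations therefore equal the maximum over the homogeneous chains with a matrix in $\mathscr V$. Each of these finitely many values is found by solving a rational linear system.

It remains to prove (iii). The pair $Y_n:=(X_n,W_n)$ ranges over a finite computable set $\mathscr Y$, and every $T\in\mathscr T$ induces a transition matrix on $\mathscr Y$. Let $\Delta$ be the difference between the largest and smallest value of $F$ on the words in $\mathscr Y$. We construct computable upper and lower bounds.

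Let $U_n:=\overline E^{\mathrm M}(F(W_n))$. The expectation is affine in each row of each $T_k$, so $U_n$ is a maximum over $\mathscr V^{n-1}$ and can be computed. The sequence $U_n$ decreases to a limit $U\geq\overline E^{\mathrm M}(F(W))$.

Call $S\subseteq\mathscr Y$ *safe* if there is one sequence in $\mathscr V$ under which, from every element of $S$, the value of $F$ almost surely never changes. Safety is decidable. Draw an edge from $S$ to $S'$ if, for some matrix in $\mathscr V$, the positive-probability transitions from $S$ leave $F$ unchanged and have $S'$ as their set of endpoints. Then $S$ is safe if and only if it starts an infinite path in this finite graph. We can therefore compute
$$V_n:=\max\big\{E(F(W_n))-\Delta P(Y_n\notin S)\colon T_1,\dots,T_{n-1}\in\mathscr V,\ S\text{ safe}\big\}.$$
Continuing from time $n$ with a sequence that witnesses the safety of $S$ shows that $V_n\leq\overline E^{\mathrm M}(F(W))$.

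We claim that $\limsup_nV_n\geq U$. The sets $\{\mathbf T\in\mathscr V^{\mathbb N}\colon E(F(W_n))\geq U\}$ are non-empty, compact and decreasing in $n$, so some $\mathbf T$ belongs to all of them. For this $\mathbf T$, choose times $n_k\to\infty$ along which the law of $Y_{n_k}$ converges to some $\nu$, and the shifted sequence $(T_{n_k},T_{n_k+1},\dots)$ converges to some $\mathbf T'$. For every $\ell$, the expected decrease of $F$ in $\ell$ steps from $\nu$ under $\mathbf T'$ is
$$\lim_{k\to\infty}E\big(F(W_{n_k})-F(W_{n_k+\ell})\big)=0,$$
because $E(F(W_n))$ converges. As $F$ never increases, the support $S$ of $\nu$ is safe. Since $P(Y_{n_k}\notin S)\to0$, the claim follows.

Hence $\overline E^{\mathrm M}(F(W))=U$. To approximate it within $\delta$, we compute $U_n$ and $V_n$ for increasing $n$ until $U_n-V_n\leq\delta$. ∎

The argument for (iii) is in the spirit of the analysis of probabilistic monitors by Chadha et al. [2009]. None of the distinctions in Theorem 2 arises under epistemic irrelevance. There, $F(W)$ is a total reward for a finite decision process on $\mathscr Y$, so the argument for (i) computes its upper expectation exactly for every computable $F$.

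**Corollary 1.** *For a computable $F$, the quantities $\underline E^{\mathrm M}(F(W))$ and $\overline E^{\mathrm M}(F(W))$ are both approximable on transiently marked models if and only if $F$ has a sum-product form.*

*Proof.* Apply Theorem 2 to $F$ and $-F$. One of them has a sum-product form if and only if the other does. If both are non-increasing, then $F$ is constant, which is a sum-product form. ∎

## 5 SPECIAL CASES

Theorem 2 applies to several familiar inferences that lie just outside the scope of the existing algorithms.

**Negative multipliers** Suppose that a non-constant $F$ satisfies Equation (1), but with $h(a)<0$ for some mark $a$. Then $\phi_a=h(a)\phi_\square$, so $F$ has no sum-product form, and neither $F$ nor $-F$ is non-increasing. Both its lower and its upper expectation are therefore inapproximable. For unbounded horizons, this answers the first question of De Bock et al. [2021] in the negative. The simplest case is the pure product $F(w)=(-1)^{|w|}$. Taking $u_1=\square$, $u_2=a$ and the point masses on $\square$ and $a$ gives $\kappa=1$ and $s=0$, so its upper expectation is inapproximable within any $\delta<1/2$.

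**Visiting two sets** Let $F(w)$ indicate that $w$ contains both $a$ and $b$. Taking $u_1=a$, $u_2=b$ and the point masses on $b$ and $a$ gives $\kappa=s=1/2$. The upper probability of visiting two given sets is therefore inapproximable within any $\delta<1/4$.

**Numbers of visits** The number of visits $F(w)=|w|$ has a sum-product form. Its square does not, because $\phi_\square(v)=|v|^2$ and $\phi_a(v)=|v|^2+2|v|$ are not proportional. So the upper mean of an occupancy time can be computed exactly, whereas its upper second moment cannot be approximated.

**Example 3.** *The conflict in Example 2 has strength $1/4$ and a positive baseline. Under complete independence, the upper probability that a machine fails at least twice is therefore inapproximable within any $\delta<1/8$. The hard models are those of Example 1 with the free state replaced by a channel. The lower probability is approximable, but it is undecidable whether it lies below a given rational number.* ◇

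**Regular patterns** Fix a regular language over $\mathscr A$, and let $F(w)$ indicate that some prefix of $w$ belongs to it. The event that $F(W_n)=1$ for some $n$ makes sense for all marked models, transient or not. Its lower probability is always approximable: the proof of Theorem 2(iii) applies to $-F$ if, in $Y_n$, we replace $W_n$ by the state of a deterministic finite automaton for $F$.

If such an $F$ is non-constant and has a sum-product form, then $c=0$ and $F(av)=g(a)+h(a)F(v)$. Each pair $(g(a),h(a))$ is then $(1,0)$, $(0,1)$ or $(0,0)$, so each mark is a goal, harmless or forbidden. This is an 'until' event, whose upper probability is an ordinary upper hitting probability once the forbidden states are made absorbing. Hence 'until' events are the only non-trivial regular patterns of marks whose upper probability is approximable.

## 6 CONCLUSION

For long-run inferences about the marks that a chain visits, the sum-product forms of De Bock et al. [2021] are exactly those for which both bounds can be approximated under complete independence. Imposing the Markov property can turn a quantity that is exactly computable under epistemic irrelevance into one that no algorithm approximates, and this happens for every inference in this class that has a conflict.

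These are worst-case results, and inapproximability relies on possible transitions whose lower probability is zero. If a transiently marked model has none, then $P(W_n\neq W)$ decays geometrically at a computable rate, and finite horizons give approximations.

Three questions remain open here. The first is to classify inferences that also depend on the times at which marks occur. The second is whether a single rational model can have an upper probability that is not a computable real number. The third is whether similar results hold in continuous time, where trajectories cannot be kept in step by layers.
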